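\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Retc}{R_{\mathrm{ETC}}}
\newcommand{\mes}{\operatorname{mes}}

\begin{document}
\title{A Sampling Theorem for Self-Triggered Control of Uncertain Nonlinear Systems with Band-Limited Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how many more samples self-triggered control (STC) needs than event-triggered control (ETC), in the worst case over systems, when disturbances are bounded and band-limited. The systems are smooth, are affine in the disturbance through a known state-dependent matrix, and have an unknown drift from a known compact class. The full state is sampled, the triggering inequality is assumed to confine it to a compact set, and the controller may take a sample without updating its input. We construct an STC scheme that never violates the triggering inequality, and whose long-run sampling rate exceeds the largest long-run rate of ETC by at most the Landau rate, i.e.\ the total bandwidth of the disturbance channels. No deterministic scheme can guarantee a smaller excess for all such systems, even when the model is known. The bound is approached by region-based schemes with finitely many regions and finite memory. For a single disturbance satisfying a zero-crossing condition, the sum of the two rates is replaced by their maximum, so that self-triggering costs nothing once the ETC rate reaches the Nyquist rate. The schemes establish what is achievable and are not computationally efficient.
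\end{abstract}

\section{Introduction}
Control loops that share a network or a processor benefit from sampling only when necessary. Event-Triggered Control (ETC, e.g.\ \cite{tabuada}) does so by watching a triggering function continuously. Self-Triggered Control (STC, e.g.\ \cite{anta}) lets the sensor sleep until a time fixed at the previous sample; see \cite{intro} for a survey. With an exact model and no disturbances, STC can in principle reproduce ETC. Otherwise, it has to guard against everything that might happen while the sensor sleeps, whereas ETC reacts only to what does happen.

Robust STC schemes for nonlinear systems have been obtained by small-gain arguments \cite{liu} and by Lipschitz bounds \cite{tiberi13,tiberi15}. Delimpaltadakis and Mazo \cite{source}, building on \cite{iso}, gave a region-based scheme that emulates a general triggering function, by merging disturbances and uncertainties into one differential inclusion. In their simulations it takes about $201$ samples, against $482$ for the STC of \cite{liu} and $39$ for ETC. Several ways of narrowing such gaps are known. The closest in spirit to the present work is the disturbance observer of \cite{tiberi13}; its combination with model uncertainty is left unresolved in \cite{tiberi15}. Dynamic STC \cite{hertneck} uses past values of a Lyapunov function, Gaussian processes are used to learn the model in \cite{hashimoto}, and near-optimal STC for known unperturbed linear systems is computed in \cite{gleizer}. These works do not say how much of the gap under disturbances is unavoidable.

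Here, we answer this question for band-limited disturbances. If the $i$-th disturbance has its spectrum in $\Sigma_i$, the worst-case price of not monitoring the state is exactly
\[
\rho=\frac{1}{2\pi}\sum_i\mes\Sigma_i
\]
samples per unit time. This is the Landau rate \cite{landau}; for one low-pass signal it is the Nyquist rate. The upper bound does not depend on the amplitude of the disturbance, the triggering threshold, the state dimension, or the size of the model uncertainty. It holds for smooth systems with full state samples, which are affine in the disturbance through a known matrix and are kept in a compact set by the triggering inequality. The controller may use a sample for information only, and every sample is counted.

It is classical that a band-limited signal can be predicted from its past samples \cite{mugler}, and recovered from bunched samples \cite{adcock} or from integrals between events \cite{lazar}. These facts do not suffice here. The disturbance is seen only through unknown dynamics and through a matrix whose rank may vary along the trajectory, so in general neither the disturbance nor the model can be identified. Instead, we show that a new \emph{relevant} ambiguity cannot arise too often. The argument adapts Landau's dimension count \cite{landau,olevskii} to triangular systems of constraints, which resemble those defining the eluder dimension \cite{russo}. It also uses windowed trigonometric approximation, as in \cite{selva}, and optimistic planning, as in \cite{rmax}.

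In summary, for the above class of systems we:
\begin{itemize}
\item prove that STC can stay within $\rho$ of ETC, and even of schedules that know the model and the future disturbance and keep a small safety margin (Theorem \ref{thm:main}),
\item prove that $\rho$ cannot be reduced, for any spectra and at any level of the ETC rate (Theorem \ref{thm:sharp}),
\item replace the sum of rates by a maximum for a single disturbance, under a zero-crossing condition (Theorem \ref{thm:max}),
\item and identify the exact threshold, $1/n$ times the Nyquist rate, for $n$-dimensional linear systems with real open-loop eigenvalues, controllable from a single disturbance, under fine Lebesgue sampling (Corollary \ref{cor:linear}).
\end{itemize}

\section{Notation and Preliminaries}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\mes$ for Lebesgue measure, and $g^{(i)}$ for the $i$-th time derivative of $g$. The closed $r$-neighbourhood of a set $X$ is $X^r$.

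\subsection{Band-Limited Signals}
Fix $\Omega>0$ and non-empty compact sets $\Sigma_1,\dots,\Sigma_m\subseteq[-\Omega,\Omega]$, symmetric about $0$. Let $\B$ be the space of bounded continuous $d:\real\to\real^m$ such that the distributional Fourier transform of $d_i$ is supported in $\Sigma_i$, and let
\[
\D:=\{d\in\B:\ |d_i(t)|\le1\text{ for all }i,t\},\qquad \rho:=\frac1{2\pi}\sum_{i=1}^m\mes\Sigma_i .
\]
Unknown constants and sinusoids of known frequency contribute nothing to $\rho$. We use two classical facts.
\begin{proposition}[\cite{boas,levin}]\label{prop:classical}
Let $g:\real\to\real$ be bounded and continuous, with spectrum in $[-\Omega,\Omega]$.
\begin{enumerate}
\item (Bernstein) The function $g$ is entire, and $\sup|g^{(i)}|\le\Omega^i\sup|g|$.
\item (Cartwright--Levinson) If $g\not\equiv0$, it has at most $\Omega r/\pi+o(r)$ zeros in $[-r,0]$, as $r\to\infty$.
\end{enumerate}
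\end{proposition}
In particular, the shift-invariant set $\D$ is compact under locally uniform convergence.

\subsection{Event-Triggered and Self-Triggered Control}
Consider the sample-and-hold system
\begin{equation}\label{sys}
\dot\zeta(t)=f(\zeta(t),z(t))+G(\zeta(t),z(t))\,d(t),\qquad z(t)=\zeta(t_i)\text{ for }t\in[t_i,t_{i+1}),
\end{equation}
where $\zeta(t)\in\real^n$. The held state $z$ generates the input $\upsilon(z)$, which is absorbed in $f$ and $G$. The $t_i$ are called \emph{refresh times}. A \emph{run} is a solution of \eqref{sys} whose initial time is a refresh time and whose refresh times do not accumulate.

Given a triggering function $\phi$, the \emph{peak} of a run is the supremum of $\phi(\zeta(t),\zeta(t_i))$ over all $i$ and $t\in[t_i,t_{i+1}]$. A run is \emph{$\delta$-safe} if its peak is at most $-\delta$, and \emph{safe} if its peak is at most $0$. Safety is the property from which ETC derives its performance guarantees. An \emph{ETC run} is a safe run that, after its initial time, refreshes only when $\phi=0$. As is usual for hybrid systems, a tangency with $\{\phi=0\}$ may or may not cause a refresh.

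An \emph{STC scheme} is a deterministic rule that, at each sampling time and from the samples $\zeta(\cdot)$ taken so far, decides whether to refresh and when to sample next. It refreshes at $t=0$, and its sampling times do not accumulate. It is \emph{safe} if all its runs are, for all models, disturbances and initial states under consideration. We denote by $N(t)$ the number of samples, and by $U(t)\le N(t)$ the number of refreshes, in $[0,t)$. A scheme is \emph{region-based with finite memory} if its decisions are made by a finite automaton that reads only which cell of a finite partition contains each sample. Such a scheme has finitely many inter-sampling times.

\section{Problem Statement}
\begin{assumption}\label{ass1}
Unless stated otherwise, the following hold.
\begin{enumerate}
\item The matrix $G$ is known, and $f$ belongs to a known set $\F$ that is closed under locally uniform limits. The functions $f$ and $G$ are bounded, Lipschitz in $(\zeta,z)$, and smooth in $\zeta$ with each $\zeta$-derivative bounded. All bounds are uniform over $\F$.
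\item The disturbance $d$ is an unknown element of $\D$.
\item The function $\phi$ is continuous, and there are $r_0,\delta_0>0$ such that $\phi(\zeta,z)<-\delta_0$ whenever $|\zeta-z|\le r_0$.
\item\label{inv} The initial state lies in a known compact set $X$. For the actual $f$ and every $d\in\D$, every safe run that starts in $X$ stays in $X$.
\end{enumerate}
\end{assumption}
The set $\F$ may be infinite-dimensional, and its other members need not satisfy item \ref{inv}. The global bounds can be met by cutting off $f$ and $G$ outside $X^1\times X^1$. Lebesgue sampling and mixed triggering, i.e.\ $\phi=|z-\zeta|^2-a|\zeta|^2-e_0^2$ with $a\ge0$ and $e_0>0$, satisfy item 3. For item \ref{inv}, one typically takes a sublevel set of the Lyapunov function used to design $\phi$.

For $c=(f,d)\in\F\times\D$, put $F_c(\zeta,z,t):=f(\zeta,z)+G(\zeta,z)d(t)$. We fix a common bound $V>0$ of these functions, and a common Lipschitz constant $L>0$ with respect to $|\zeta|+|z|+|t|$.

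We compare STC with two benchmarks, both evaluated for the actual $(f,d)$. Let $k(H)$ be the largest number of refreshes in $[0,H]$ among the ETC runs that start in $X$ and are driven by a forward shift of $d$, or by a limit of such shifts. The \emph{ETC rate} is
\[
\Retc(f,d):=\limsup_{H\to\infty}k(H)/H .
\]
Next, for $0<\delta\le\delta_0$, let $n_\delta(x,s,H)$ be the least number of refreshes of a $\delta$-safe run on $[s,s+H]$ with $\zeta(s)=x$. Periodic refreshing shows that $n_\delta\le\lceil HV/r_0\rceil$. The \emph{clairvoyant rate} is
\[
R_*(f,d):=\inf_{0<\delta\le\delta_0,\ H>0}\ \frac1H\sup_{x\in X,\ s\ge0}n_\delta(x,s,H).
\]
It refers to schedules that know $f$ and the whole of $d$, and that may refresh early to gain later.
\begin{proposition}\label{prop:bench}
Under Assumption \ref{ass1}, $R_*(f,d)\le\Retc(f,d)$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\begin{problem}
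Given the spectra $\Sigma_i$, find the least number $P_*$ such that every system satisfying Assumption \ref{ass1} has a safe STC scheme with $\limsup_{t\to\infty}N(t)/t\le\Retc(f,d)+P_*$ on all its runs.
\end{problem}
\begin{remark}
In \cite{source}, every sample is a refresh. Our lower bounds cover that protocol too, whereas our upper bounds use the freedom to leave the input unchanged at some samples.
\end{remark}

\section{Overview of \cite{source}}
The scheme of \cite{source} assigns to each state $x$ the earliest time $\tau(x)$ at which any solution of a differential inclusion can reach $\{\phi\ge0\}$. Inner-approximations of the level sets of $\tau$, the isochronous manifolds, divide the state space into regions. Each region is given one inter-sampling time that does not exceed $\tau$ on it.

If the unknown signal may be any measurable function with values in a given set, then past samples say nothing about its future, and $\tau(x)$ cannot safely be exceeded. However, the same worst case is assumed anew at every sample when the uncertainty is fixed and the disturbance varies slowly. Refining the regions does not remove this loss (see Section \ref{sec:ex}). We therefore keep the regions and add memory.

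\section{Region-Based STC at the Landau Rate}
\subsection{A One-Sided Density Bound}
The following lemma limits how often a band-limited signal can be invisible at all earlier observations and visible at the present one.
\begin{lemma}\label{lem:chain}
Let $K\ge1$ be an integer and $\beta',C_0,\varepsilon'>0$. For every sufficiently large $T$ there is $\eta'>0$ with the following property. Let $\sigma_1,\dots,\sigma_S\in[0,T]$. Let $G_j$ be smooth $n\times m$ matrix functions near $\sigma_j$, whose derivatives of orders $0,\dots,K-1$ at $\sigma_j$ are bounded by $C_0$. Let $g_1,\dots,g_S\in\B$ have components bounded by $2$. If
\begin{equation}\label{chain}
|(G_kg_k)(\sigma_k)|\ge\beta',\qquad |(G_jg_k)^{(i)}(\sigma_j)|\le\eta'\quad\text{for all }j<k,\ 0\le i<K,
\end{equation}
then $KS\le(\rho+\varepsilon')T$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}
The lemma assumes neither separation of the $\sigma_j$ nor any rank condition on the $G_j$. The factor $K$ arises because multiplication by $(t-\sigma_k)^l$, $l<K$, turns each $g_k$ into $K$ independent signals, while leaving the spectrum unchanged.

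\subsection{The Scheme}\label{sec:scheme}
Time is divided into \emph{epochs} of length $T$, these into \emph{windows} of length $H$, and each window into $\Lambda$ cells of length $\Delta=H/\Lambda$, whose endpoints form the \emph{grid}. The other parameters are a margin $\delta$, an alarm level $\beta$, integers $q,K\ge1$, a spacing $h<\Delta/K$, and a resolution $\mu$. Put $\eta:=h^{K+1}$.

Partition $X$ into finitely many regions of diameter at most $\mu$, and choose a point in each. Write $\bar x$ for the chosen point of the region that contains $x$. By the Arzel\`a--Ascoli theorem, there are finite sets $\F_0\subseteq\F$, $\D_0\subseteq\D$ and maps $f\mapsto f^\circ\in\F_0$, $d\mapsto d^\circ\in\D_0$ such that
\begin{equation}\label{net}
|F_{(f^\circ,d^\circ)}-F_{(f,d)}|\le\mu\quad\text{on }X^{VH}\times X^{VH}\times[0,T].
\end{equation}
Initially, all elements of $\F_0$ are \emph{active}. In each epoch, time is measured from its beginning, and the controller operates as follows.
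\begin{enumerate}
\item \emph{Initialize.} Form the list of all candidates $c=(f',d')$ with $f'$ active and $d'\in\D_0$.
\item \emph{Plan.} At the beginning $s$ of each window, sample and refresh. Consider the $(\delta/2)$-safe runs of listed candidates on $[s,s+H]$ that start at $\overline{\zeta(s)}$ and refresh only at grid points of $[s,s+H)$, at $q$ or more of them. Choose one with the fewest refreshes. Call it $(\hat\zeta,\hat z)$, and its candidate $\hat c$.
\item \emph{Check.} Still at time $s$, find the first grid point $\sigma\in[s,s+H)$ at which some listed $c$ satisfies
\begin{equation}\label{alarm}
|(F_c-F_{\hat c})(\hat\zeta(\sigma),\hat z(\sigma),\sigma)|>\theta(\sigma),\qquad\theta(t):=\beta e^{34L(t-s)} .
\end{equation}
If it exists, $\sigma$ is called an \emph{alarm}.
\item \emph{Execute.} Without an alarm, sample and refresh at the planned times. With an alarm, do so up to and including $\sigma$. Then take a \emph{burst} of samples at $\sigma,\sigma+h,\dots,\sigma+Kh$ with no further refresh, and refresh at every later grid point of the window.
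\item \emph{Test.} At each sampling time $t>0$, before any other action, let $t'<t$ be the latest earlier refresh time and $\bar z:=\overline{\zeta(t')}$. For each listed $c$, solve $\dot y_c=F_c(y_c,\bar z,\cdot)$, $y_c(t')=\bar z$. Delete $c$ if $|y_c(t)-\overline{\zeta(t)}|>\eta$, or if $y_c$ leaves $X^1$ on $[t',t]$.
\item \emph{Update.} After the test at time $T$, deactivate every $f'$ that no longer occurs in the list.
\end{enumerate}
With a fixed rule for breaking ties, all decisions depend on finitely many discrete data. Hence, the scheme is region-based with finite memory.

\subsection{The Sampling Theorem}
\begin{theorem}\label{thm:main}
Let Assumption \ref{ass1} hold.
\begin{enumerate}
\item For every $\delta\in(0,\delta_0]$, $H>0$ and $\varepsilon>0$, there are a safe region-based scheme with finite memory and a constant $C$, both independent of the actual $f$, $d$ and $\zeta(0)$, such that for all $t\ge0$:
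\begin{align}
N(t)&\le\sum_{0\le jH<t}n_\delta(\zeta(jH),jH,H)+(\rho+\varepsilon)t+C,\label{boundN}\\
U(t)&\le\sum_{0\le jH<t}n_\delta(\zeta(jH),jH,H)+\varepsilon t+C.\label{boundU}
\end{align}
\item There is one safe STC scheme, with growing memory, whose runs all satisfy
\[
\limsup_{t\to\infty}\frac{N(t)}t\le R_*(f,d)+\rho\le\Retc(f,d)+\rho,\qquad\limsup_{t\to\infty}\frac{U(t)}t\le R_*(f,d).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}
The reasoning is as follows. The list always contains a close approximation of the truth. Hence, the cheapest plan costs no more than the clairvoyant one, and it is safe for as long as all candidates agree on the velocity along it. The growing threshold in \eqref{alarm} ensures that a disagreement at the planned state is also a disagreement at the actual state, so the burst refutes some candidate $(f',d')$.

In all but finitely many epochs no drift is deactivated, so another candidate $(f',\tilde d)$ with the same drift survives. Subtracting the two cancels the drift. What remains is a band-limited signal $d'-\tilde d$ that was invisible at all earlier bursts and is visible at this one. By Lemma \ref{lem:chain}, bursts then occur at a rate of about $\rho/K$ at most. Each costs $K$ samples, plus an overhead that does not depend on $K$.

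\subsection{Necessity of the Landau Rate}
\begin{theorem}\label{thm:sharp}
Let the spectra $\Sigma_i$, a rate $R\ge0$ and $\varepsilon>0$ be given. There is a system with $n=3$ and $\F=\{f\}$ that satisfies Assumption \ref{ass1} and $\Retc(f,d)\le R$ for all $d\in\D$, and an initial state from which every safe STC scheme has
\[
\liminf_{t\to\infty}N(t)/t\ge R+\rho-\varepsilon
\]
on the run with $d=0$. For $R=0$ one may take $\varepsilon=0$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}
Theorems \ref{thm:main} and \ref{thm:sharp} together solve the problem.
\begin{corollary}
For all spectra $\Sigma_1,\dots,\Sigma_m$, we have $P_*=\rho$.
\end{corollary}
\begin{remark}
Affine dependence on $d$ cannot simply be dropped. Let $m=1$, $\Sigma_1=[-\Omega,\Omega]$, $\dot\zeta=b(z)a(d)$ and $\phi=|z-\zeta|-1$. Here $b$ is smooth, $b(0)=1$, and $b=0$ outside $(-\frac12,\frac12)$, so ETC fires at most once. Let $a\ge0$ be smooth, with $a(1)>0$ and $a=0$ on $(-\infty,1-\alpha]$. A shift of $\sin(\Omega t)/(\Omega t)$ exceeds $1-\alpha$ only on an interval whose length $\ell_\alpha$ tends to $0$ with $\alpha$. If $a$ is scaled up enough, such a signal causes a violation within that interval and has no effect before it. So, on the run $\zeta=0$, $d=0$, a safe scheme leaves no gap longer than $\ell_\alpha$. The price is then unbounded at fixed bandwidth.
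\end{remark}

\section{Systems with a Single Disturbance}
In the system of Theorem \ref{thm:sharp}, the refreshes demanded by $\phi$ carry almost no information on $d$. When they do, they count towards the Nyquist rate.
\begin{assumption}\label{ass2}
We have $m=1$, and there are an integer $\kappa\ge1$ and $\bar\tau\in(0,\infty]$ such that:
\begin{enumerate}
\item Safe runs of the actual system that start in $X$ never go longer than $\bar\tau$ without a refresh.
\item\label{cross} Let $f\in\F$, $x\in X$, $d,\tilde d\in\D$, and let $0<\tau\le\bar\tau$ be finite. If the solutions with $\zeta(0)=x$ and $z\equiv x$ under $d$ and $\tilde d$ stay in $X^1$ on $[0,\tau]$ and coincide at $\tau$, then $d-\tilde d$ has at least $\kappa$ distinct zeros in $(0,\tau)$.
\end{enumerate}
\end{assumption}
Item 1 is void if $\bar\tau=\infty$. Otherwise it is a time-out, which can be built into $\phi$ by adding a clock to the state. Item \ref{cross} is often easy to verify.
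\begin{proposition}\label{prop:cross}
Let $m=1$. Item \ref{cross} of Assumption \ref{ass2} holds:
\begin{enumerate}
\item with $\kappa=1$ and some $\bar\tau>0$, if $G(x,x)\ne0$ for all $x\in X$;
\item with $\kappa=n$ and $\bar\tau=\infty$, for the linear system $\dot\zeta=A\zeta+Bz+Ed$, if $(A,E)$ is controllable and $A$ has real eigenvalues.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{thm:max}
Let Assumptions \ref{ass1} and \ref{ass2} hold, where $f$ and $G$ need only be bounded and Lipschitz. Then Theorem \ref{thm:main}.1 holds with \eqref{boundN} and \eqref{boundU} replaced by
\begin{equation}\label{boundmax}
N(t)\le\sum_{0\le jH<t}\max\Big\{n_\delta(\zeta(jH),jH,H),\ \frac{\Omega H}{\pi\kappa}+1\Big\}+\varepsilon t+C .
\end{equation}
Moreover, there is one safe STC scheme whose runs all satisfy
\[
\limsup_{t\to\infty}\frac{N(t)}t\le\max\Big\{R_*(f,d),\frac{\Omega}{\pi\kappa}\Big\}\le\max\Big\{\Retc(f,d),\frac{\Omega}{\pi\kappa}\Big\}.
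\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}
This scheme uses $K=1$, so it needs no long bursts. For linear systems, the threshold $\Omega/(\pi\kappa)$ is matched by the next bound, which holds for any $m$.
\begin{theorem}\label{thm:linear}
Consider $\dot\zeta=A\zeta+Bz+Ed$, where $E$ has full column rank and smallest singular value $s_E$. Let $\phi=|z-\zeta|^2-e_0^2$ with $0<e_0<s_E/(16\Omega+8|A|)$. If an STC scheme is safe from a given initial state for all $d\in\D$, then $\liminf_{t\to\infty}N(t)/t\ge\rho/n$ on each run from that state with $\sup_{i,t}|d_i(t)|\le\frac12$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}
\begin{corollary}\label{cor:linear}
In Theorem \ref{thm:linear}, let $m=1$ and $\Sigma_1=[-\Omega,\Omega]$. Let $(A,E)$ be controllable, let $A$ have real eigenvalues, and let item \ref{inv} of Assumption \ref{ass1} hold. Whenever $\sup|d|\le\frac12$ and $R_*(f,d)\le\Omega/(\pi n)$, the least long-run sampling rate of a safe STC scheme is exactly $\Omega/(\pi n)$.
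\end{corollary}
\begin{proof}
Combine Proposition \ref{prop:cross} with Theorems \ref{thm:max} and \ref{thm:linear}, noting that $\rho=\Omega/\pi$.
\end{proof}

\section{Examples}\label{sec:ex}
First, consider $\dot\zeta=-z+d$ with $\Sigma_1=[-\Omega,\Omega]$ and Lebesgue threshold $e_0<1/(16\Omega)$. The set $X=[-1-e_0,1+e_0]$ satisfies item \ref{inv} of Assumption \ref{ass1}. For $d=0$, a bounded number of refreshes brings any state of $X$ exactly to $0$, so $R_*=0$. On the run $\zeta=0$, $d=0$, ETC never fires. A safe memoryless scheme samples at rate at least $1/e_0$ on this run, whatever its regions, because $d\equiv1$ is admissible. By Corollary \ref{cor:linear}, the optimal STC rate is $\Omega/\pi$, however small $e_0$ is.

Second, consider the system simulated in \cite{source}, written as
\[
\dot\zeta_1=\zeta_2+\vartheta_1(\zeta_1)+0.4\,d,\qquad\dot\zeta_2=\upsilon(z)+\vartheta_2(\zeta_2).
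\]
Let $\vartheta_1,\vartheta_2$ be unknown, apart from local bounds on their values and Lipschitz constants, and let $\Sigma_1=[-2\pi,2\pi]$. This includes the simulated signal $d=\sin2\pi t$. Between refreshes, $\zeta_2$ does not depend on $d$. The difference $w$ of two responses of $\zeta_1$ thus obeys $\dot w=a(t)w+0.4(d-\tilde d)$ with $a$ bounded, and it can return to $0$ only if $d-\tilde d$ has a zero. So Assumption \ref{ass2} holds with $\kappa=1$ and $\bar\tau=\infty$.

For any triggering function satisfying items 3 and \ref{inv} of Assumption \ref{ass1}, Theorem \ref{thm:max} now gives a safe STC scheme with long-run rate at most $\max\{\Retc,2\}$ samples per second. For orientation, the five-second simulations of \cite{source} average about $7.8$ samples per second for ETC and $40$ for region-based STC. These averages include transients and are not values of $\Retc$.

\section{Conclusions}
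For smooth disturbance-affine systems satisfying Assumption \ref{ass1}, the worst-case long-run price of self-triggering is the Landau rate of the disturbance, and an unknown drift adds nothing to it. For a single disturbance satisfying Assumption \ref{ass2}, the price vanishes once the ETC rate reaches the Nyquist rate. The schemes enumerate candidates, and may need very fine regions, closely spaced samples and long transients. Efficient versions remain to be found. We also leave open the cases of an unknown matrix $G$, of output feedback, and of a mandatory refresh at every sample.

\appendix
\section{Proofs}
\begin{proof}[Proof of Proposition \ref{prop:bench}]
Fix $H$ and let $k=k(H)$, which is finite because events are at least $r_0/V$ apart. Suppose that for every $\delta\in(0,\delta_0]$ there are $x\in X$ and $s\ge0$ with $n_\delta(x,s,H)>k$. The run from $(x,s)$ that refreshes whenever $\phi$ reaches $-\delta$ is $\delta$-safe. So it has at least $k+1$ refreshes in $[s,s+H]$, spaced at least $r_0/V$ apart.

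Shift $s$ to $0$ and let $\delta\to0$. Along a subsequence, $x$, the shifted disturbance and the first $k+1$ refresh times converge. The limit is an ETC run up to its $(k+1)$-th refresh, and can be continued as one. This contradicts the definition of $k$. Hence $R_*\le k(H)/H$ for every $H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Suppose that $KS>(\rho+\varepsilon')T$. By discarding the last indices, we may assume that $M:=KS\le(\rho+\varepsilon')T+K$. Constants $C$ below do not depend on $T\ge1$, or on the choice of $\sigma_j,G_j,g_k$. Pick unit vectors $v_k$ with $|v_k^\top(G_kg_k)(\sigma_k)|\ge\beta'$. For $0\le i,l<K$, define
\[
u_{k,l}(t):=(t-\sigma_k)^lg_k(t),\qquad Q_{(j,i),(k,l)}:=\frac1{i!}\big(v_j^\top G_ju_{k,l}\big)^{(i)}(\sigma_j).
\]
Order the indices lexicographically. We bound the determinant of the $M\times M$ matrix $Q$ from both sides.

\emph{Lower bound.} By Bernstein's inequality, all entries are at most $CT^K$ in modulus. Entries with $j<k$ are at most $CT^K\eta'$, by \eqref{chain}. Those with $j=k$ and $i<l$ vanish, and diagonal entries have modulus at least $\beta'$. Hence, for each $T$, a sufficiently small $\eta'$ ensures
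\begin{equation}\label{detlow}
|\det Q|\ge\tfrac12(\beta')^M .
\end{equation}

\emph{Approximation of the columns.} Since the $\Sigma_i$ are compact, there are $\gamma,\alpha>0$ with
\[
\frac{1+\alpha}{2\pi}\sum_i\mes\big(\Sigma_i^{2\gamma}\big)\le\rho+\frac{\varepsilon'}2 .
\]
Let $\chi$ be smooth, supported in $(-\alpha/2,1+\alpha/2)$, and equal to $1$ near $[0,1]$. Expand each component of $\chi(t/T)u_{k,l}(t)$ in a Fourier series on the interval $[-\alpha T/2,T+\alpha T/2]$, of length $P=(1+\alpha)T$. We claim that, for any integer $\nu\ge1$, the coefficient of component $i$ at a frequency $\omega$ with $\varrho:=\operatorname{dist}(\omega,\Sigma_i)>0$ has modulus at most
\begin{equation}\label{coef}
C_\nu T^K(T\varrho)^{-\nu}.
\end{equation}
Indeed, $\chi(t/T)(t-\sigma_k)^l=T^lW(t/T)$, where $W$ ranges over a bounded family of test functions. Take a Schwartz function $\psi$ whose Fourier transform is supported in $(-1,1)$ and equals $1$ near $0$, and put $\psi_\lambda(r)=\lambda\psi(\lambda r)$. All moments of $\psi$ of positive order vanish, so Taylor's formula gives $\|W-W*\psi_\lambda\|_{L^1}\le C_\nu\lambda^{-\nu}$. For $\lambda=T\varrho$, the Schwartz function $(W*\psi_\lambda)(t/T)e^{-\mathrm{i}\omega t}$ has spectrum disjoint from $\Sigma_i=-\Sigma_i$. Its integral against the $i$-th component of $g_k$ is therefore zero. Subtracting this integral from the one defining the coefficient proves \eqref{coef}.

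In component $i$, retain the frequencies in $\Sigma_i^\gamma\cap(2\pi/P)\mathbb Z$. For large $T$, the disjoint intervals of length $2\pi/P$ centred at them lie in $\Sigma_i^{2\gamma}$. So at most $(\rho+\varepsilon'/2)T$ terms are retained in total, the same ones for every column. For $\nu\ge K+1$, by \eqref{coef}, the sum of the other terms and its first $K-1$ derivatives are bounded by $C_\nu T^{K+1-\nu}$.

\emph{Upper bound.} Consequently $Q=Q_0+Q_1$, with
\[
\operatorname{rank}Q_0\le(\rho+\varepsilon'/2)T,\qquad|Q_1|\le C_\nu T^{K+2-\nu},\qquad|Q|\le CT^{K+1}.
\]
At least $aM$ singular values of $Q$, where $a:=\varepsilon'/(2\rho+2\varepsilon')$, are thus at most $|Q_1|$. Fix $\nu$ with $a(\nu-1)\ge K+2$. Then $|\det Q|^{1/M}\le CT^{K+1-a(\nu-1)}\le C/T$, which contradicts \eqref{detlow} for large $T$.
\end{proof}

The next two lemmas serve both Theorem \ref{thm:main} and Theorem \ref{thm:max}.
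\begin{lemma}\label{lem:cont}
Given $\delta,H>0$ and an integer $p$, there is $\beta_0>0$ with the following property. Let $(\zeta,z)$ and $(\hat\zeta,\hat z)$ be runs of $c,\hat c\in\F\times\D$ on $[s,s']$, where $s'-s\le H$, both starting in $X$. Let their refresh times be $s=t_1\le\dots\le t_k$ and $s=\hat t_1\le\dots\le\hat t_k$, with $k\le p$ and repetitions allowed. If
\[
|\zeta(s)-\hat\zeta(s)|\le\beta_0,\qquad\max_i|t_i-\hat t_i|\le\beta_0,\qquad\int_s^{s'}|(F_c-F_{\hat c})(\hat\zeta,\hat z,t)|\,dt\le\beta_0,
\]
then the two peaks differ by at most $\delta/2$.
\end{lemma}
\begin{proof}
Let $\E(t)=\max_{[s,t]}|\zeta-\hat\zeta|$. Outside a set of times of measure at most $p\beta_0$, the latest refreshes of the two runs have the same index, and then $|z-\hat z|\le\E(t)+V\beta_0$. Hence
\[
\E(t)\le(2+2Vp+LVH)\beta_0+2L\int_s^t\E ,
\]
and $\E=O(\beta_0)$ by Gronwall's inequality. Put $t_{k+1}=\hat t_{k+1}=s'$. Each point of $[t_i,t_{i+1}]$ is within $\beta_0$ of $[\hat t_i,\hat t_{i+1}]$, and conversely. So each argument of $\phi$ occurring in one peak is within $O(\beta_0)$ of an argument occurring in the other. Uniform continuity of $\phi$ on $X^{VH}\times X^{VH}$ concludes the proof.
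\end{proof}

Call an epoch \emph{settled} if no drift is deactivated at its end. At most $\#\F_0$ epochs are not settled.
\begin{lemma}\label{lem:scheme}
Given $\delta\in(0,\delta_0]$, $H$ and $q$, there are $\beta$ and $\Lambda$ such that the following holds for all $K$, $T\in H\mathbb N$ and $h<\min\{1,\Delta/K\}$, once $\mu$ is small enough.
\begin{enumerate}
\item The scheme of Section \ref{sec:scheme} is well defined and safe. Every window contains at least $q$ refreshes. A window $[s,s+H)$ without alarm contains at most $\max\{n_\delta(\zeta(s),s,H),q\}$ samples. One with an alarm contains at most $\Lambda$ refreshes and $\Lambda+K$ samples.
\item Let $\sigma_1<\dots<\sigma_S$ be the alarms of a settled epoch. There are matrix functions $G_j$, and candidates $(f_k,d_k)$ and $(f_k,\tilde d_k)$ that are both listed when the window of $\sigma_k$ is planned, such that $g_k:=d_k-\tilde d_k$ satisfies
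\begin{equation}\label{witness}
|(G_kg_k)(\sigma_k)|\ge\tfrac\beta4-C_Kh,\qquad|(G_jg_k)^{(i)}(\sigma_j)|\le2C_Kh,\qquad|G_j^{(i)}(\sigma_j)|\le C_K
\end{equation}
for $0\le i<K$, with $j<k$ in the second inequality. The constant $C_K>0$ depends only on $K$, $\Omega$ and the bounds in Assumption \ref{ass1}.
\end{enumerate}
For $K=1$, smoothness of $f$ and $G$ is not needed.
\end{lemma}
\begin{proof}
Let $p=\max\{\lceil HV/r_0\rceil,q\}$, and take $\beta_0$ from Lemma \ref{lem:cont}. Choose $\beta$, and then $\Lambda\ge p$, so that
\[
2H\beta e^{34LH}\le\tfrac{\beta_0}2,\quad p\Delta\le\beta_0,\quad V\Delta\le\min\{r_0,\tfrac{\beta_0}4\},\quad2L(1+V)\Delta\le\tfrac\beta2 .
\]
Constants in $O(\mu)$ depend only on $L$ and $H$. In a given epoch, let $F$ be the actual vector field, and $c^\circ$ the candidate that \eqref{net} assigns to the actual drift and the shifted disturbance. We show by induction over windows that the run is safe and that $c^\circ$ is listed. Assume this at the beginning $s$ of a window, so that $\zeta(s)\in X$.

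\emph{Step 1: the plan.} Take a $\delta$-safe run of the actual system with $n_\delta=n_\delta(\zeta(s),s,H)$ refreshes. Repeat its first refresh time, to get $k=\max\{n_\delta,q\}\le p$ times $t_1\le\dots\le t_k$. Replace them by
\[
\hat t_i=s+\Delta\min\big\{\lfloor(t_i-s)/\Delta\rfloor+i-1,\ \Lambda-1-k+i\big\}.
\]
These are distinct grid points of $[s,s+H)$, with $\hat t_1=s$ and $|t_i-\hat t_i|\le p\Delta$. By \eqref{net} and Lemma \ref{lem:cont}, the run of $c^\circ$ from $\overline{\zeta(s)}$ with these refresh times is $(\delta/2)$-safe for small $\mu$. So a plan exists, and it has at most $k$ refreshes. The counts in item 1 follow.

\emph{Step 2: safety.} Put $\sigma=s+H$ if there is no alarm. At grid points before $\sigma$, inequality \eqref{alarm} fails for $c^\circ$, and $\hat z$ is constant on each cell. Hence, if $\mu\le\beta/2$,
\begin{equation}\label{mismatch}
|(F-F_{\hat c})(\hat\zeta(t),\hat z(t),t)|\le\theta(t)+2L(1+V)\Delta+\mu\le2\theta(t),\qquad s\le t<\sigma .
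\end{equation}
Before $s':=\min\{\sigma+\Delta,s+H\}$, the actual and the planned run have the same refresh times. The integral of the left side of \eqref{mismatch} over $[s,s']$ is at most $2H\beta e^{34LH}+2V\Delta\le\beta_0$. By Lemma \ref{lem:cont}, the actual run is safe on $[s,s']$. For the rest of the window $|\zeta-z|\le V\Delta\le r_0$, so it is safe there too, and it stays in $X$.

By Gronwall's inequality and \eqref{net}, the prediction $y^\circ:=y_{c^\circ}$ stays within $O(\mu)$ of $\zeta$. So $c^\circ$ passes all tests for small $\mu$. In particular, $f^\circ$ is never deactivated. This completes the induction and proves item 1.

\emph{Step 3: an alarm exposes a wrong candidate.} Let $\sigma$ be an alarm. Let $\bar z$, $y_c$ and $y^\circ$ refer to the latest refresh at or before $\sigma$, and define
\[
r_c(t):=(F_c-F_{c^\circ})(y^\circ(t),\bar z,t).
\]
With $\E(t)=\max_{[s,t]}|\zeta-\hat\zeta|$, inequality \eqref{mismatch} gives $\E(t)\le\mu+\int_s^t(2L\E+2\theta)$ for $t\le\sigma$. Therefore
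\[
\E(\sigma)\le\mu e^{2LH}+2\int_s^\sigma e^{2L(\sigma-t)}\theta(t)\,dt\le O(\mu)+\frac{\theta(\sigma)}{16L}.
\]
It follows that $|y^\circ(\sigma)-\hat\zeta(\sigma)|+|\bar z-\hat z(\sigma)|\le\theta(\sigma)/(8L)+O(\mu)$. Since $F_c-F_{\hat c}$ is $2L$-Lipschitz, the candidate $c$ in \eqref{alarm} satisfies
\[
|r_c(\sigma)-r_{\hat c}(\sigma)|\ge\tfrac34\theta(\sigma)-O(\mu)\ge\tfrac\beta2 .
\]
So some candidate $c'$ that is listed at planning time, namely $c$ or $\hat c$, has $|r_{c'}(\sigma)|\ge\beta/4$.

\emph{Step 4: survivors of a burst.} Let $c$ be any candidate that is still listed after the burst, and put $w=y_c-y^\circ$. Then $|w|\le2h^{K+1}$ at $\sigma,\sigma+h,\dots,\sigma+Kh$; if $\sigma$ is a refresh time, $w(\sigma)=0$. By Assumption \ref{ass1} and Bernstein's inequality, the derivatives of orders $1,\dots,K$ of $y_c$ and $y^\circ$ are uniformly bounded and Lipschitz. So the Taylor polynomial of $w$ of degree $K$ at $\sigma$ is $O(h^{K+1})$ at the $K+1$ nodes. Inverting the Vandermonde matrix of $0,\dots,K$ gives $w^{(i)}(\sigma)=O(h^{K+1-i})=O(h)$ for $i\le K$. Now
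\[
r_c=\dot w+F_c(y^\circ,\bar z,t)-F_c(y_c,\bar z,t).
\]
For $i<K$, the $i$-th derivative of $F_c(y(t),\bar z,t)$ is a function of $y,\dots,y^{(i)}$ that is uniformly Lipschitz on the relevant bounded range. Hence
\begin{equation}\label{survivor}
|r_c^{(i)}(\sigma)|\le C_Kh,\qquad0\le i<K .
\end{equation}
For $K=1$, this argument uses only Lipschitz continuity.

\emph{Step 5: cancelling the drift.} In a settled epoch, let $(f_k,d_k)$ be the candidate given by Step 3 at $\sigma_k$. Since $f_k$ stays active, some $(f_k,\tilde d_k)$ survives the whole epoch. Put $G_j(t):=G(y^\circ(t),\bar z)$, with $y^\circ$ and $\bar z$ taken at the alarm $\sigma_j$. Its derivatives obey the last bound in \eqref{witness}, after enlarging $C_K$. At that alarm,
\[
r_{(f_k,d_k)}-r_{(f_k,\tilde d_k)}=G_jg_k .
\]
For $j<k$, both candidates survive the burst at $\sigma_j$, so \eqref{survivor} applies to both. For $j=k$, Step 3 applies to the first and \eqref{survivor} to the second. This proves \eqref{witness}.
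\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Item 1.} Take $q=1$, and $\beta,\Lambda$ from Lemma \ref{lem:scheme}. Choose $K\ge\Lambda(2\rho+\varepsilon)/\varepsilon$. Apply Lemma \ref{lem:chain} with $\beta'=\beta/5$, $C_0=C_K$ and $\varepsilon'=\varepsilon/2$, to obtain $T\in H\mathbb N$ and $\eta'$. Choose $h<\min\{1,\Delta/K\}$ with $C_Kh\le\min\{\beta/20,\eta'/2\}$, and finally $\mu$ as in Lemma \ref{lem:scheme}.

Then \eqref{witness} implies \eqref{chain}, so a settled epoch has $S\le(\rho+\varepsilon/2)T/K$ alarms. Its windows with alarms contain at most $S(\Lambda+K)\le(\rho+\varepsilon)T$ samples, and at most $S\Lambda\le\varepsilon T$ refreshes. Each of its other windows contains at most $n_\delta$ samples. The unsettled epochs and the current incomplete one contribute at most
\[
C:=(\#\F_0+1)(\Lambda+K)T/H
\]
samples. This proves \eqref{boundN} and \eqref{boundU}.

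\emph{Item 2.} Let $a_\delta(H):=\sup_{x\in X,s\ge0}n_\delta(x,s,H)$. By invariance of $X$, $\delta$-safe runs can be concatenated. So $a_{\delta'}(H')\le\lceil H'/H\rceil a_\delta(H)$ whenever $\delta'\le\delta$. With $\delta_i=\delta_0/i$ and $H_i=i$, the numbers $b_i:=a_{\delta_i}(H_i)/H_i$ therefore satisfy $\limsup_ib_i\le R_*$.

In stage $i$, start afresh the scheme of item 1 with parameters $(\delta_i,H_i,1/i)$. In its first $t$ time units it takes at most $(b_i+\rho+1/i)t+C_i'$ samples. Here $C_i'$ is the sum of its constant $C$ and $\lceil H_iV/r_0\rceil$, and is independent of $(f,d)$. Let stage $i$ last a whole number of epochs, and at least $i(C_1'+\dots+C_{i+1}')$ time units. Safety is preserved at each switch, and the accumulated constants are $o(t)$. Hence $\limsup N(t)/t\le R_*+\rho$, and likewise $\limsup U(t)/t\le R_*$. Proposition \ref{prop:bench} gives the comparison with ETC.
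\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Take $K=1$ and $q=\lfloor\Omega H/(\pi\kappa)\rfloor+1$, so that $\kappa q/H>\Omega/\pi$. Take $\beta,\Lambda$ from Lemma \ref{lem:scheme}, and put $\gamma=\beta/(5C_1)$, where $C_1$ is $C_K$ for $K=1$.

We claim that there are $J\in\mathbb N$ and $\eta_0>0$, independent of $T$, $h$ and $\mu$, with the following property. If $\eta\le\eta_0$, and $(f',d')$ and $(f',\tilde d)$ both pass all tests in $(s-JH,s]$, where $s$ is the beginning of a window, then $|d'-\tilde d|<\gamma$ on $[s,s+H]$.

Otherwise, take counterexamples with $J\to\infty$ and $\eta\to0$, and shift $s$ to $0$. By a diagonal argument, we may assume that $f',d',\tilde d$ converge locally uniformly, that each non-positive grid point is eventually always or never a refresh time, and that the points $\bar z$ at the refresh times converge. In the limit, each window on the negative half-line consists of at least $q$ intervals between refreshes, each of length at most $\bar\tau$. On each of these, the two predictions start at the same point of $X$, stay in $X^1$, and end at the same point. By Assumption \ref{ass2}, the limit $g$ of $d'-\tilde d$ has at least $\kappa q$ zeros inside each such window. Proposition \ref{prop:classical} forces $g\equiv0$, whereas $\max_{[0,H]}|g|\ge\gamma$. This proves the claim.

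Now choose $T\in H\mathbb N$ with $T\ge J(\Lambda+1)/\varepsilon$. Choose $h<\min\{1,\Delta\}$ with $h^2\le\eta_0$ and $C_1h\le\beta/20$, and then $\mu$. At an alarm $\sigma_k$ of a settled epoch, \eqref{witness} gives $|g_k(\sigma_k)|\ge\gamma$. By the claim, alarms of a settled epoch occur only in its first $J$ windows. These cost at most $J(\Lambda+1)\le\varepsilon T$ samples, and each window without alarm costs at most $\max\{n_\delta,q\}$. The other epochs are counted as in the previous proof, which yields \eqref{boundmax}.

Finally, concatenate stages as in the previous proof, adding the $q$ of stage $i$ to $C_i'$. The rate in stage $i$ is now at most $\max\{b_i,\Omega/(\pi\kappa)+1/i\}+1/i$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cross}]
Let $g=d-\tilde d$, and let $w=y-\tilde y$ be the difference of the two solutions.

\emph{Item 1.} We have $\dot w=e(t)+G(\tilde y,x)g$, where $|e|\le L|w|$. Suppose that $g$ has no zero in $(0,\tau)$, and put $I=\int_0^\tau|g|>0$. Then $|w|\le e^{L\tau}I\sup|G|$ on $[0,\tau]$. Let $v=G(x,x)/|G(x,x)|$ and $a=\min_{x'\in X}|G(x',x')|>0$. For small $\tau$, uniformly in $f$ and $x$, we have $v^\top G(\tilde y,x)\ge a/2$ on $[0,\tau]$. Hence
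\[
|v^\top w(\tau)|\ge\big(a/2-L\tau e^{L\tau}\sup|G|\big)I ,
\]
which is positive for small $\tau$.

\emph{Item 2.} If $w(\tau)=0$, then $g$ is orthogonal on $[0,\tau]$ to all functions $v^\top e^{-At}E$, $v\in\real^n$. By controllability, these form an $n$-dimensional space. They solve an equation of order $n$ with real characteristic roots. So, by Rolle's theorem, a non-zero one has at most $n-1$ real zeros, counted with multiplicity.

Suppose that $g$ has fewer than $n$ zeros in $(0,\tau)$, and changes sign at $k\le n-1$ of them. Choose a non-zero member of the space that vanishes at these $k$ points and at $n-1-k$ points beyond $\tau$. These zeros are simple and there are no others. Its product with $g$ then has constant sign on $[0,\tau]$ and is not identically zero, which contradicts orthogonality.
\end{proof}

Both lower bounds hide a periodic disturbance from the samples. The real vector space of $P$-periodic elements of $\B$ has dimension $D(P)=\sum_i\#(\Sigma_i\cap(2\pi/P)\mathbb Z)$.
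\begin{lemma}\label{lem:avg}
If $M(\cdot)$ is non-decreasing and $M(P)\ge D(P)$ for all large $P$, then $\liminf_{t\to\infty}M(t)/t\ge\rho$.
\end{lemma}
\begin{proof}
Fix $a\in(0,1)$. For large $t$, the substitutions $\omega=2\pi j/P$, $j\ge1$, give
\[
(1-a)tM(t)\ge\int_{at}^tD(P)\,dP\ge2\sum_i\int_{\Sigma_i\cap(0,\infty)}\frac{2\pi}{\omega^2}\sum_{at\omega\le2\pi j\le t\omega}j\ \,d\omega .
\]
After division by $t^2$, the last integrand tends to $(1-a^2)/(4\pi)$. By Fatou's lemma, $\liminf M(t)/t\ge\rho(1+a)/2$. Let $a\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\ell=1/(4\Omega)$, and let $\Pi\ge6/\varepsilon$ be a multiple of $\ell$. The states $(\zeta_2,\zeta_3)$ form a clock, which rotates uniformly on the unit circle with period $\Pi$. We regard smooth $\Pi$-periodic functions of its phase as smooth, compactly supported functions of $(\zeta_2,\zeta_3)$. Choose the following smooth functions:
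\begin{itemize}
\item $\gamma_1,\dots,\gamma_m\ge0$, of period $\ell$. Within $[0,\ell]$, they are supported in pairwise disjoint subintervals of $(\ell/2,\ell)$, and each has integral $5$.
\item $\psi$, of period $\Pi$. On $[0,\ell/2]$ it rises monotonically from $0$ to $R\Pi/2$ and then falls monotonically back. It vanishes on $[\ell/2,\Pi]$.
\item $b:\real\to\real$, with $b(0)=1$ and $b=0$ outside $(-\frac12,\frac12)$.
\end{itemize}
The remaining equation and the triggering function are
\[
\dot\zeta_1=b(z_1)\sum_i\gamma_i\,d_i,\qquad\phi=\max\{|z_1-\zeta_1|,\ |\psi(z)-\psi(\zeta)|\}-1 .
\]
In a safe run, either $|z_1|\ge\frac12$ and $\zeta_1$ is frozen forever, or $|\zeta_1|\le\frac32$. So Assumption \ref{ass1} holds, with $X$ the product of $[-\frac32,\frac32]$ and the circle.

In an ETC run, an event with $|z_1-\zeta_1|=1$ produces $|z_1|>\frac12$, so there is at most one such event. Every other event uses up one unit of the total variation of $\psi$, which is $R\Pi$ per period. Thus $\Retc\le R$.

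Now run a safe STC scheme from $\zeta_1=0$ and phase $0$, with $d=0$. Let $M(P)$ be the number of distinct functionals $g\mapsto\int_0^t\sum_i\gamma_ig_i$, as $t$ ranges over the sampling times in $[0,P)$. Suppose that $M(P)<D(P)$ for some $P\ge\ell$. Then all these functionals vanish on a $P$-periodic $g\in\B$ with $\max_i\sup|g_i|=1$. By induction over the samples, the run with $d=g$ has the same samples and decisions before time $P$. In that run, $z_1=0$ and $\zeta_1(t)=\int_0^t\sum_i\gamma_ig_i$ on $[0,P]$.

By periodicity, $|g_i(t_*)|=1$ for some $i$ and some $t_*\in[0,P]$. Some interval $[k\ell,(k+1)\ell]\subseteq[0,P]$ lies within distance $2\ell$ of $t_*$. On it, $|g_i|\ge\frac12$ by Bernstein's inequality. Across the subinterval that supports $\gamma_i$, the state $\zeta_1$ therefore changes by at least $\frac52$, contradicting $|\zeta_1|\le1$. Hence $M(P)\ge D(P)$, and Lemma \ref{lem:avg} gives $\liminf M(t)/t\ge\rho$. Since $N\ge M$, this settles the case $R=0$.

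Finally, consider an interval on which $\psi$ is monotone and which contains $k$ refreshes. By safety, $\psi$ changes by at most $2$ before the first of them, and by at most $1$ after each. So it changes by at most $k+2$ in total. Each interval $[j\Pi,j\Pi+\ell/2]$ thus contains at least $2(R\Pi/2-2)-1=R\Pi-5$ samples. They all define the same functional, because the $\gamma_i$ vanish there. It follows that $N(t)\ge M(t)+(R\Pi-6)\lfloor t/\Pi\rfloor$, and $\liminf N(t)/t\ge\rho+R-6/\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Fix the run, and suppose that $nN(P)<D(P)$ for some $P\ge2/\Omega$. Then there is a $P$-periodic $g\in\B$ with $\max_i\sup|g_i|=\frac12$ such that
\[
w(t):=\int_0^te^{A(t-s)}Eg(s)\,ds
\]
vanishes at all sampling times in $[0,P)$. We have $d+g\in\D$. By induction over the samples, the run driven by $d+g$ has the same held state before time $P$, and its state is $\zeta+w$. Both runs are safe, so $|w|\le2e_0$ on $[0,P]$.

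Let $|g|$ attain its maximum, which is at least $\frac12$, at $t_*\in[0,P]$. Let $I\subseteq[0,P]$ be an interval of length $1/\Omega$ with endpoint $t_*$. Bernstein's inequality, applied to the component of $g$ along $g(t_*)$, gives $|\int_Ig|\ge1/(4\Omega)$. Integrating $Eg=\dot w-Aw$ over $I$ yields
\[
\frac{s_E}{4\Omega}\le4e_0+\frac{2e_0|A|}{\Omega},
\]
contrary to the choice of $e_0$. So $nN(P)\ge D(P)$ for all $P\ge2/\Omega$, and Lemma \ref{lem:avg} completes the proof.
\end{proof}

\end{document}
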